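# How Many Cutting Planes Does the Lower Level Cost? A Trichotomy for Decentralized Bilevel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argus enforces the lower-level constraint of a decentralized bilevel problem with cutting planes. Each agent derives its cuts from an $\ell_1+\lambda\ell_2^2$ penalty on the residuals in its neighborhood. Other penalties and neighbor weights describe the same constraint, and we ask how this choice affects the number of polytope refinements. For $N$ agents with $m$ lower-level variables each, moving among finitely many zones and using the strongest valid offsets, exactly three worst cases occur. A quadratic penalty with balanced weights needs $2Nm$ rounds. A quadratic penalty with unbalanced weights needs $m\,e^{\Theta(N)}$. Every other separable penalty needs $e^{\Theta(Nm)}$. For the cuts of Argus itself, $2^{\Omega(m/\log m)}$ rounds can be necessary even with a smooth, strongly convex objective. Weighting a Euclidean residual by the mixing matrix gives $O(Nm)$ rounds on every time-varying network.

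**Index Terms:** bilevel learning, decentralized optimization, cutting planes, lower bounds.

## I. Introduction

Networks of mobile agents, such as aerial vehicles in a space-air-ground network, must train models without a central server. Many of their tasks, including meta-learning and hyperparameter tuning, are bilevel problems.

The Argus algorithm [1] treats the lower level as the constraint $z=0$, where $z=y-y^*(x)$ is the lower-level residual. It measures the violation by
$$h=\|z\|_1+\lambda\|z\|_2^2 .$$
Every agent periodically linearizes the part of $h$ that belongs to its current neighbors. The predecessor ADBO [2] uses $\|z\|_2^2$ and builds its cuts at one server.

Both analyses freeze the polytope after a chosen iteration $T_1$ and study stationarity for the frozen problem. Neither says how many refinements make the residual small. Argus differs from ADBO in both the penalty and the locality of its cuts, which suggests a question:

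*Which penalties and neighborhood weights enforce the lower-level constraint in polynomially many refinements?*

**Contribution.**

- We classify all even, convex, coordinatewise penalties and all weight patterns of a zone mobility model. The count is polynomial exactly when the penalty is quadratic and the weights satisfy a linear feasibility condition (Theorem 2).
- For the penalty and cuts of Argus, we prove a lower bound of $2^{\Omega(m/\log m)}$ rounds with a strongly convex objective. Every subproblem has a unique solution, all cuts may be kept, and the violation stays at least $\sqrt m$ times the tolerance (Theorem 3).
- We give a local cut rule that needs $O(Nm)$ rounds for arbitrary objectives and time-varying networks, and that tolerates bounded delays (Theorem 1).

Section II discusses earlier work. Sections III and IV describe the model and the new rule, and Section V states the results. Sections VI and VII conclude. All proofs are in the Appendix.

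**Table I.** Worst-case number of refinement rounds.

| Penalty and weights | Cut | Objective | Rounds |
|---|---|---|---|
| Quadratic, balanced | homogeneous | non-convex | $2Nm$ |
| Quadratic, unbalanced | homogeneous | non-convex | $m\,e^{\Theta(N)}$ |
| Not quadratic | homogeneous | non-convex | $e^{\Theta(Nm)}$ |
| Any, including [1], [2] | tangent | non-convex | $e^{\Omega(Nm)}$ |
| Argus [1], regular networks | tangent | strongly convex | $2^{\Omega(m/\log m)}$ |

## II. Related Work

### A. Decentralized Bilevel Optimization

Cutting planes for distributed bilevel learning appear in [2] with a server and in [1] without one. Cutting-plane consensus [3] solves convex programs by exchanging cuts between neighbors. We know of no earlier classification of penalties or neighborhood weights by their refinement counts.

### B. Polyhedral Approximation

With one agent, the loop studied here is Kelley's method [4]. Its classical exponential lower bound, due to Nemirovski and presented in [5, Sec. 3.3.2], selects unfavorable points among many minimizers of each subproblem. The quadratic case of Theorem 2(d) uses the same geometry. Theorem 3 leaves no such selection to an adversary.

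Disser and Mosis [6] recently proved exponential bounds for Wolfe's method and the Lawson–Hanson algorithm, which are dual to cutting-plane methods with deletion. Their instances have polynomially many candidate constraints, so their long runs depend on deleting and reinserting them. Our lower bounds hold when nothing is deleted.

The function that represents a constraint is known to affect the strength of its cuts [7]. Weighting a linear system by its own residual is the constraint aggregation principle of Ermoliev, Kryazhimskii and Ruszczyński [8]. Theorem 1 is a short consequence of that idea and of Rankin's bound on obtuse vectors [9], for which we use the polynomial argument of [10]. The main new content is in Theorems 2 and 3.

### C. Geometric and Coding Tools

Exponentially large separated sets exist in every norm [11], so their existence does not distinguish quadratic penalties from others. For graphs, our balance condition is efficient fractional domination, whose dual form is studied in [12].

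Theorem 3 uses three known tools:

- tree codes [13], in the Toeplitz form of [14];
- Kashin representations [15], [16];
- the incidence pattern of lexicographic cuts from integer programming [17].

## III. System Model

### A. Network Model

There are $N$ agents, and their communication graph is connected in every round. In round $t$, agent $i$ gives weight $\Omega^t_{ij}\ge0$ to the residual of agent $j$, with $\Omega^t_{ii}>0$. For Argus, $\Omega^t_{ij}=1$ if $j$ is $i$ or one of its neighbors, and $\Omega^t_{ij}=0$ otherwise. The mixing matrix $W^t$ is doubly stochastic, as in [1].

In the *zone model*, there are $k$ zones and a fixed nonnegative $k\times k$ matrix $A$ with positive diagonal. In round $t$, an arbitrary onto map $\sigma^t:[N]\to[k]$ places the agents, and
$$\Omega^t_{ij}=A_{\sigma^t(i)\,\sigma^t(j)}.$$
For example, let $A$ be the identity plus the adjacency matrix of a connected graph. Then $\Omega^t$ gives the Argus weights for vehicles that reach their own and adjacent zones.

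### B. Problem Formulation

Let $y_j\in\mathbb R^m$, let $z_j=y_j-y_j^*(x)$, and put $D=Nm$. The single-level problem of [1] is
$$\min\ \sum_{i=1}^N \big(G_i(x_i,y_i)+R(x_i)\big)\quad\text{s.t.}\quad x_1=\dots=x_N,\quad z=0. \tag{1}$$
Given a scalar penalty $\phi$, agent $i$ measures the violation by
$$h_i^t(z)=\sum_{j=1}^N\Omega^t_{ij}\sum_{r=1}^m\phi(z_{j,r}).$$
Argus takes $\phi(s)=|s|+\lambda s^2$. Norms without a subscript are Euclidean.

### C. Polyhedral Approximation

The *polyhedral problem* replaces $z=0$ in (1) by the stored cuts, of which there are initially none. Round $t$ solves this problem and obtains a residual $z^t$. Agent $i$ then forms the normal
$$\zeta_i^t=\big(\Omega^t_{ij}\,\psi(z_j^t)\big)_{j\in[N]},$$
where $\psi$ is a subgradient of $\phi$, applied coordinatewise. We consider two kinds of cut:
$$\text{tangent:}\quad h_i^t(z^t)+\langle\zeta_i^t,z-z^t\rangle\le\varepsilon, \tag{2}$$
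$$\text{homogeneous:}\quad\langle\zeta_i^t,z\rangle\le0. \tag{3}$$

Argus adds (2) whenever $h_i^t(z^t)>\varepsilon$. Inequality (3) is the strongest cut with the same normal that is valid for $z=0$. It implies (2), because convexity gives $h_i^t(z^t)\le\langle\zeta_i^t,z^t\rangle$. Cuts keep their original coefficients and are retained unless stated otherwise.

This model isolates refinement by solving each polyhedral problem before cutting again. Our lower bounds concern this loop. They do not address the stationarity rate of [1] on a frozen polytope, or trajectories that cut after only a few gradient steps.

## IV. Proposed Algorithm: Balanced Euclidean Cuts

Replace the local penalty by
$$\|z\|_{i,t}=\Big(\sum_jW^t_{ij}\|z_j\|^2\Big)^{1/2}.$$
The tangent cut for $\|z\|_{i,t}\le\varepsilon$ at $z^t$ is
$$\sum_jW^t_{ij}\langle z^t_j,z_j\rangle\le\varepsilon\,\|z^t\|_{i,t}. \tag{4}$$
It uses the same neighbor information as an Argus cut and has the same number of coefficients.

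**Algorithm 1.** For $t=1,2,\dots$:

1. Solve the current polyhedral problem and obtain $z^t$.
2. Every agent adds the cut (4), even if its own violation is small.

## V. Convergence Analysis

*Assumption 1.* The estimate $y^*(x)$ is a fixed affine function of $x$.

This makes the cuts linear and valid. It holds for the one-step estimate of [1] with a fixed linearization point and no lower-level regularizer. All our lower bounds use $R=0$ and the lower-level objectives $\frac12\|y_i'\|^2$. Then $y^*=0$, and the estimate of [1], started from zero, is exact.

*Assumption 2.* The penalty $\phi:\mathbb R\to[0,\infty)$ is even and convex and vanishes only at $0$. The subgradient selection $\psi$ is odd. We call $\phi$ *quadratic* if it is a multiple of $s^2$.

*Definition 1.* (Balanced weights) The matrix $A$ is *balanced* if $A^\top\pi=\mathbf 1$ for some $\pi\ge0$.

*Definition 2.* (Refinement complexity) In the zone model with homogeneous cuts, $T(N,m)$ is the largest possible number of initial rounds with $z^t\ne0$. The maximum is over objectives, movements, and choices of subproblem solutions.

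**Theorem 1.** (Linear Refinement Complexity) *Let the $W^t$ be arbitrary doubly stochastic matrices, and let $\tau\ge1$ be an integer. Suppose each $z^t$ satisfies the cuts (4) of all rounds $s\le t-\tau$. Then at most $4\tau D$ rounds have $\|z^t\|>2D\sqrt N\,\varepsilon$. If $\varepsilon=0$, at most $2\tau D$ rounds have $z^t\neq0$.*

*Discussion:* Only feasibility is used, so any local solver may replace step 1 of Algorithm 1. The parameter $\tau$ allows cuts to take effect late. The next theorem shows that the penalty, the weights and the offset each matter.

**Theorem 2.** (Trichotomy) *Fix $\phi$, $\psi$ and $A$, and let $N\ge k$. Under Assumptions 1 and 2, there is $c>0$ such that the following hold.*

*(a) If $\phi$ is quadratic and $A$ is balanced, then $T(N,m)=2Nm$.*

*(b) If $\phi$ is quadratic and $A$ is not balanced, then for all large $N$ and all $m$,*
$$m\,e^{cN}\le T(N,m)\le 2Nm\,k^N.$$

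*(c) If $\phi$ is not quadratic, then for all large $Nm$,*
$$e^{cNm}\le T(N,m)<3^{Nm}.$$

*(d) With tangent cuts and any fixed $\varepsilon\ge0$, for all large $Nm$ there is a run in which every agent has $h_i^t(z^t)>\varepsilon$ for at least $e^{cNm}$ rounds.*

*The lower bounds are attained by functions $G_i$ with $20$-Lipschitz gradients, and each counted subproblem has a unique global solution. In (a), (c) and (d), the network can be static.*

*Discussion:* Case (c) contains the Argus penalty, the Huber penalty, and $|s|^p$ for every $1\le p<\infty$ except $p=2$.

Case (b) is caused by mobility alone, since its proof gives at most $2Nm$ rounds on any static network. With unweighted neighborhoods, every regular zone graph is balanced. A three-leaf star with one edge subdivided is not. To see this, let $w$ be $+1$ on its leaves and $-1$ on its two inner vertices. Then $Aw\le0$ and $\mathbf 1^\top w=1$, which contradicts $A^\top\pi=\mathbf 1$ with $\pi\ge0$. Thus five zones suffice to make even Euclidean cuts exponential.

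The hard objectives in Theorem 2 are non-convex, as [1] permits. For the Argus penalty, strong convexity removes little of the difficulty.

**Theorem 3.** (Strongly Convex Lower Bound) *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $N\ge1$ and $\phi(s)=|s|+\lambda s^2$. Let $\lambda,\varepsilon\ge0$ and $\theta>0$ satisfy $\varepsilon\le\theta$ and $\lambda\theta\le1$. Suppose all row and column sums of all the $\Omega^t$ equal the same $d\ge1$.*

*Then there is a strongly convex $G$ with Lipschitz gradient such that, with $G_i=G$ and tangent cuts,*
$$\|z_j^t\|_1\ge\theta\sqrt m\qquad\text{for every agent }j\text{ and every }t\le2^{cm/\ln m}.$$
*The solutions are unchanged if, after each round, any cuts that are slack at its solution are deleted.*

*Discussion:* The theorem applies whenever $\lambda\varepsilon\le1$. It covers Argus on every sequence of regular graphs of a fixed degree. It also covers $\Omega^t=W^t$, so correcting the weights alone does not help. On the same instances, Algorithm 1 with $\varepsilon=0$ is exact after at most $2Nm$ refinements.

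For $N=1$ and $\lambda=0$, this is a lower bound for Kelley's method with one $\ell_1$ constraint. That constraint has fewer than $3^m$ distinct cuts, so the exponent is optimal up to the factor $\log m$. The objective is built from exponentially many pieces, and we claim no bound on its condition number.

## VI. Conclusion

Equivalent descriptions of the lower-level constraint can have exponentially different refinement costs. Among coordinatewise penalties in the zone model, a polynomial worst case requires a quadratic penalty and balanced weights. The mixing matrix that the agents already hold supplies such weights on every network.

## VII. Future Directions

We do not know whether the logarithm in Theorem 3 is necessary, or whether the whole classification persists for strongly convex objectives. Non-separable penalties, such as $\|z\|_\infty$, lie outside Theorem 2. A nonlinear estimate $y^*(x)$ raises a separate issue, because its linearized cuts need not be valid.

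## Appendix

### A. Proof of Theorem 1

The columns of $W^s$ sum to one, so $\sum_i\|z\|_{i,s}^2=\|z\|^2$. Summing (4) over $i$ and applying the Cauchy–Schwarz inequality gives
$$\langle z^s,z^t\rangle\le\varepsilon\sqrt N\,\|z^s\|\qquad(s\le t-\tau).$$

Take any $T$ of the counted rounds from one residue class modulo $\tau$. Let $\Gamma$ be the Gram matrix of their normalized residuals. Its off-diagonal entries lie in $[-1,\gamma]$, where $\gamma=1/(2D)$ in general and $\gamma=0$ if $\varepsilon=0$.

The matrix $\Gamma$ is positive semidefinite, with trace $T$ and rank at most $D$. Hence $\sum\Gamma_{st}\ge0$ and $\sum\Gamma_{st}^2\ge T^2/D$. It follows that
$$T^2\Big(\frac1D-\gamma\Big)\le\sum_{s,t}(\Gamma_{st}+1)(\Gamma_{st}-\gamma)\le2T.$$
Thus $T\le4D$, and $T\le2D$ when $\gamma=0$. There are $\tau$ residue classes. ∎

In particular, $\mathbb R^D$ contains at most $2D$ nonzero vectors with pairwise nonpositive inner products. This is Rankin's bound.

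### B. Proof of Theorem 2

#### 1) Lemma 1 (Non-convex Realization)

*Fix $z^1,\dots,z^T$, the weights, and the resulting cuts. Suppose each $z^t$ satisfies all cuts of earlier rounds and violates a cut of round $t$. Then there are functions $G_i$ with $20$-Lipschitz gradients for which round $t$ has a unique solution, with residual $z^t$.*

*Proof.* Choose $r>0$ so that, for each $t$, one cut of round $t$ excludes the closed ball $B(z^t,3r)$. The balls $B(z^t,r)$ are then disjoint. For $x\in\mathbb R^D$, with blocks $x_{[i]}\in\mathbb R^m$, define
$$\Phi(x)=-\sum_{t=1}^T\Big(1+\frac1t\Big)\frac{(r^2-\|x-z^t\|^2)_+^2}{r^2},\qquad G_i(x,y_i)=\frac{\Phi(x)}N+\|y_i-x_{[i]}\|^2.$$
The gradient of $\Phi$ is $16$-Lipschitz, so that of $G_i$ is $20$-Lipschitz. Under consensus the objective is $\Phi(x)+\|y-x\|^2$, and $z=y$.

In round $t$, the point $x=y=z^t$ is feasible and has value $-(1+1/t)r^2$. If $x\in B(z^s,r)$ for some $s<t$, then feasibility forces $\|y-x\|\ge2r$, and the value is positive. Every other $x$ has $\Phi(x)\ge-(1+1/t)r^2$, with equality only at $z^t$. ∎

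#### 2) Proof of Theorem 2

If $z_i^t\ne0$, then $z^t$ violates the homogeneous cut of agent $i$. By Lemma 1, the lower bounds in (a)–(c) therefore need only a list of nonzero residuals, each satisfying the earlier cuts.

**(a)** Take one agent from each zone and combine their cuts with the coefficients $\pi$. The result is $\langle z^s,z\rangle\le0$, so Rankin's bound gives $T(N,m)\le2D$.

For the lower bound, list the $2D$ signed coordinate vectors. Every normal generated at such a vector is a nonnegative multiple of it, so the other vectors satisfy its cuts.

**(b)** Consider the rounds that use one particular placement $\sigma$. Summing the cuts of all agents gives $\sum_jd_j\langle z_j^s,z_j^t\rangle\le0$, where the column sums $d_j>0$ depend only on $\sigma$. Rankin's bound for this inner product allows at most $2D$ such rounds. There are at most $k^N$ placements.

For the lower bound, Farkas' lemma gives $w\in\mathbb R^k$ with $Aw\le0$ and $\mathbf 1^\top w>0$. After subtracting a small multiple of $\mathbf 1$, we may assume that every entry of $Aw$ is negative.

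First let $m=1$. Choose all $\sigma^t(j)$ independently and uniformly, and put $z_j^t=w_{\sigma^t(j)}$. Up to a positive factor, a cut from zone $p$ in round $s$ takes the value
$$\sum_{j=1}^NA_{p\,\sigma^s(j)}\,w_{\sigma^s(j)}\,w_{\sigma^t(j)}$$
at $z^t$. For $s\ne t$, these terms are independent and bounded, with mean $(Aw)_p(\mathbf 1^\top w)/k^2<0$. By Hoeffding's inequality, the sum is positive with probability at most $e^{-c'N}$.

Over $T$ rounds, the probability that an earlier cut is violated or a placement is not onto is at most
$$kT^2e^{-c'N}+kT(1-1/k)^N.$$
This is below one for $T=\lceil e^{cN}\rceil$, small $c$ and large $N$. Onto placements give nonzero residuals.

For general $m$, run this list in each of the $m$ coordinates in turn. Cuts from one coordinate vanish on residuals supported in another.

**(c)** Suppose $s<t$ and the nonzero residuals $z^s,z^t$ have the same sign pattern. An agent $i$ with $z_i^s\ne0$ then has $\langle\zeta_i^s,z^t\rangle>0$, which is impossible. Hence $T(N,m)<3^D$.

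Since $\phi$ is not quadratic, $\psi(u)/u$ is not constant on $u>0$. Choose $u,v>0$ with $\psi(u)/u<\psi(v)/v$, and then $p\in(0,1)$ with
$$\frac vu<\frac p{1-p}<\frac{\psi(v)}{\psi(u)}.$$
Let $\xi$ equal $u$ with probability $p$, and $-v$ otherwise. Then
$$\mathbb E\,\xi>0>\mathbb E\,\psi(\xi).$$

Fix a placement with at least $N/(2k)$ agents in each zone. Draw all coordinates of all $z^t$ as independent copies of $\xi$. For $s\ne t$ and a zone $Z$, the quantity $\sum_{j\in Z}\langle\psi(z_j^s),z_j^t\rangle$ is a sum of at least $D/(2k)$ independent, identically distributed, bounded terms of negative mean. It is positive with probability at most $e^{-c'D}$.

A union bound gives $\lceil e^{cD}\rceil$ residuals for which all these zone sums are nonpositive. The value of each cut is a nonnegative combination of zone sums.

**(d)** If $\phi$ is not quadratic, use the list from (c), since (3) implies (2).

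Otherwise rescale so that $\phi(s)=s^2$, keep the same placement, and draw uniform residuals in $\{\pm1\}^D$. The tangent cuts of round $s$ read
$$\sum_j\Omega_{ij}\big(2\langle z_j^s,z_j\rangle-m\big)\le\varepsilon.$$
At $z^t$ with $t\ne s$, each coordinate contributes a term of mean $-1$ to its zone sum. The same union bound applies.

In both cases $h_i^t(z^t)\ge c''D>\varepsilon$ for large $D$. Every agent therefore adds a violated cut, and Lemma 1 applies. ∎

### C. Proof of Theorem 3

The solutions will run through a binary counter. With a strongly convex objective, each new cut must be exactly tight at the next solution, so independent random residuals no longer suffice. We first obtain the required pattern approximately (Lemmas 3 and 4), then make it exact (Lemma 5), and finally construct the objective (Lemma 6).

Let $\eta>0$ be a sufficiently small absolute constant, and let $m$ be large. Put
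$$n=\lfloor\eta m/\ln m\rfloor\ge3,\qquad L=\ln n.$$
The constants $c_0,C,C_0,C_1,C_2$ are absolute and do not depend on $\eta$.

Order the words $\mathcal S=\{0,1\}^n\setminus\{1^n\}$ lexicographically. The *level* $\operatorname{lev}(b)$ is the position of the last zero of $b$. For $l\in[n]$, define
$$b^{(l)}=b_1\cdots b_{l-1}\,0\,1^{n-l}.$$
This word has level $l$, and $b^{(l)}<b$ exactly when $b_l=1$.

If $a$ and $b$ first differ at position $f$, put $\delta(a,b)=\max\{0,\operatorname{lev}(a)-f\}$. Also put $\delta(b,b)=0$. Then
$$\delta(a,b)=0\iff a=b^{(\operatorname{lev}(a))}. \tag{5}$$

#### 1) Lemma 2 (Kashin Representation)

*(i) There are $c_0>0$ and an integer $C_0$ such that, whenever $r\ge C_0s$, some $H\in\{\pm1\}^{r\times s}$ satisfies*
$$\|Hx\|_1\ge c_0r\|x\|,\qquad\|Hx\|\le C_0\sqrt r\,\|x\|\qquad\text{for all }x.$$

*(ii) If a real matrix $H$ satisfies $\|Hx\|_1\ge\kappa\|x\|$ for all $x$, with $\kappa>0$, then every $w$ equals $H^\top\Delta$ for some $\Delta$ with $\|\Delta\|_\infty\le\|w\|/\kappa$.*

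*Proof.* Part (i) is the random-sign form of Kashin's theorem [15], together with the standard operator norm bound for random sign matrices. For (ii), the functional $Hx\mapsto\langle w,x\rangle$ has norm at most $\|w\|/\kappa$ on a subspace of $\ell_1$. Extend it by the Hahn–Banach theorem. ∎

#### 2) Lemma 3 (Tree Vectors)

*There are vectors $p_a,q_b$ $(a,b\in\mathcal S)$ in the unit ball of $\mathbb R^{32n}$ such that, with $\delta=\delta(a,b)$,*
$$\langle p_a,q_b\rangle=0\ \text{ if }\delta=0,\qquad\langle p_a,q_b\rangle\le-\frac18\sqrt{\frac{\delta+L}{nL}}\ \text{ if }\delta\ge1.$$

*Proof.* Draw $\gamma_0,\dots,\gamma_{n-1}$ independently and uniformly from $\mathbb F_2^{16}$, and put
$$E_j(b)=\sum_{j'\le j}b_{j'}\gamma_{j-j'}.$$
Suppose $a,b$ first differ at $f$. Then $E_{f+u}(a)+E_{f+u}(b)$ equals $\gamma_u$ plus a combination of $\gamma_0,\dots,\gamma_{u-1}$. For $u=0,\dots,\delta-1$, these differences form $16\delta$ independent uniform bits. They depend on $a,b$ only through one of $2^{\delta-1}$ difference patterns.

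By Hoeffding's inequality, fewer than $4\delta$ of these bits are nonzero with probability at most $e^{-2\delta}$. Since $\sum_{\delta\ge1}2^{\delta-1}e^{-2\delta}<1$, we can fix the $\gamma_u$ so that this never happens.

Let $w_u=\sqrt{u+L}/u$. This sequence decreases, and $\sum_{u\le n}w_u^2\le1+L+\pi^2L/6\le4L$. Index coordinates by $(j,r,e)\in[n]\times[16]\times\{0,1\}$. With $l=\operatorname{lev}(a)$, set
$$p_a(j,r,e)=\frac{w_{l-j}}{8\sqrt L}\,\mathbf 1[E_j(a)_r=e]\quad(j<l),\qquad q_b(j,r,e)=-\frac{\mathbf 1[E_j(b)_r\ne e]}{4\sqrt n},$$
and set $p_a(j,r,e)=0$ for $j\ge l$. Both vectors have norm at most one. Writing $d_H$ for Hamming distance,
$$\langle p_a,q_b\rangle=-\frac1{32\sqrt{nL}}\sum_{j<l}w_{l-j}\,d_H\big(E_j(a),E_j(b)\big).$$
The sum is zero if $\delta=0$. Otherwise it is at least $4\delta w_\delta=4\sqrt{\delta+L}$. ∎

#### 3) Lemma 4 (Realization by Signs)

Put
$$K=33C_0n,\qquad B=\lfloor m/(7K)\rfloor,\qquad M=KB,\qquad M'=m-6M.$$
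For small $\eta$,
$$B\ge\log_2n,\qquad m/14\le M\le M'\le8M,\qquad nL\le14\eta M. \tag{6}$$
Take $J\in\{\pm1\}^{M'\times n}$ from Lemma 2(i), with columns $J_1,\dots,J_n$.

*There are vectors $u_b\in\mathbb R^{6M}$, with all entries of absolute value at least one and $\|u_b\|^2\le CM$, such that for $a\ne b$,*
$$\Big|\langle\operatorname{sign}u_a,u_b\rangle+2\langle J_{\operatorname{lev}(a)},J_{\operatorname{lev}(b)}\rangle-M\langle p_a,q_b\rangle\Big|\le C\sqrt{M(\delta(a,b)+L)}.$$

*Proof. Step 1: replace one factor by a sign vector.* In $\mathbb R^{33n}$, define
$$P_a=(p_a,\ e_{\operatorname{lev}(a)}),\qquad Q_b=\big(q_b,\ -2J^\top J_{\operatorname{lev}(b)}/M\big).$$
Then $\|P_a\|\le2$, $\|Q_b\|\le C$, and
$$M\langle P_a,Q_b\rangle=M\langle p_a,q_b\rangle-2\langle J_{\operatorname{lev}(a)},J_{\operatorname{lev}(b)}\rangle.$$
Take $H\in\{\pm1\}^{K\times33n}$ from Lemma 2(i). By Lemma 2(ii), there is $\xi_a\in[-B,B]^K$ with $H^\top\xi_a=\frac12c_0MP_a$.

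Let $\omega=(1,\dots,1,2^{-1},\dots,2^{-B})\in\mathbb R^{2B}$, with $B$ initial ones. Choosing each sign to match the current remainder gives $\epsilon_a\in\{\pm1\}^{K\times2B}$ with
$$\Big|\xi_{a,r}-\sum_j\omega_j\epsilon_a(r,j)\Big|\le2^{-B}\le1/n.$$
Put $\beta_b(r,j)=(2/c_0)\,\omega_j(HQ_b)_r$. We have $\|HQ_b\|^2\le CK$ and $\|HQ_b\|_1\le Cn$. Therefore
$$\|\beta_b\|^2\le CM,\qquad\big|\langle\epsilon_a,\beta_b\rangle-M\langle P_a,Q_b\rangle\big|\le C. \tag{7}$$

*Step 2: merge both factors into one vector.* For each of the $2M$ indices $\nu=(r,j)$, put $\rho_{b,\nu}=|\beta_{b,\nu}|+1$ and pick $\chi_{b,\nu}\in\{1,2,3\}$. Let the $\nu$-th block of $u_b$ be
$$\beta_{b,\nu}\mathbf 1+\rho_{b,\nu}\,\epsilon_{b,\nu}\,(\mathbf 1-3e_{\chi_{b,\nu}})\in\mathbb R^3.$$
Its entries have absolute value at least one, and its sign vector is $\epsilon_{b,\nu}(\mathbf 1-2e_{\chi_{b,\nu}})$. Since $\sum_\nu\rho_{b,\nu}^2\le CM$, we have $\|u_b\|^2\le CM$. Expanding the inner product gives
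$$\langle\operatorname{sign}u_a,u_b\rangle=\langle\epsilon_a,\beta_b\rangle+Z(a,b),$$
where
$$Z(a,b)=\sum_\nu\epsilon_{a,\nu}\epsilon_{b,\nu}\rho_{b,\nu}\big(6\cdot\mathbf 1[\chi_{a,\nu}=\chi_{b,\nu}]-2\big).$$

*Step 3: control the error.* Fix the vectors $\chi_b$ in order of nondecreasing level. When $b$ is reached, draw the entries of $\chi_b$ independently and uniformly.

For each word $a$ already fixed, both $Z(a,b)$ and $Z(b,a)$ are sums of independent centered terms. Their squared ranges sum to at most $CM$. By Hoeffding's inequality, for a suitable $C_1$,
$$\Pr\Big[\max\{|Z(a,b)|,|Z(b,a)|\}>C_1\sqrt{M(\delta(a,b)+L)}\Big]\le4e^{-3(\delta(a,b)+L)}.$$
At each level, at most $2^\delta$ words $a$ have $\delta(a,b)=\delta$. The total failure probability at this step is thus at most
$$\sum_{\delta\ge0}n2^\delta\cdot4e^{-3(\delta+L)}=\frac{4}{n^2(1-2e^{-3})}<1.$$
Fix a successful $\chi_b$ and continue. Since $\operatorname{lev}(a)\le\operatorname{lev}(b)$, we have $\delta(a,b)\le\delta(b,a)$. The required bound on $Z$ therefore holds for both orders of every pair. Combining it with (7) proves the lemma. ∎

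#### 4) Lemma 5 (Exact Incidence Pattern)

Put $\alpha=\theta/\sqrt m$. Given $v_a\in\mathbb R^m$, define the affine function
$$\ell_a(v)=\langle\operatorname{sign}v_a,v\rangle+\lambda\alpha\big(2\langle v_a,v\rangle-\|v_a\|^2\big)-\frac{\varepsilon}{d\alpha}.$$

*There are vectors $v_b\in\mathbb R^m$ $(b\in\mathcal S)$, with all entries of absolute value at least one, such that:*

- *(P1) $\ell_{b^{(l)}}(v_b)=0$ if $b_l=1$;*
- *(P2) $\ell_{b^{(l)}}(v_b)>0$ if $b_l=0$;*
- *(P3) $\ell_a(v_b)<0$ if $\delta(a,b)\ge1$.*

*Proof.* We take
$$v_b=(u_b,\ 2J_{\operatorname{lev}(b)}+\Delta_b),\qquad\Delta_b\in[-1,1]^{M'}.$$
The entries have absolute value at least one, their signs do not depend on $\Delta_b$, and $\|v_b\|^2\le CM$.

We have $\lambda\alpha\le1/\sqrt m$ and $\varepsilon/(d\alpha)\le\sqrt m$. The last two terms of $\ell_a(v_b)$ are therefore at most $C\sqrt M$ in absolute value. By Lemma 4, for $a\ne b$ and all admissible $\Delta_a,\Delta_b$,
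$$\big|\ell_a(v_b)-M\langle p_a,q_b\rangle-\langle J_{\operatorname{lev}(a)},\Delta_b\rangle\big|\le C_2\sqrt{M(\delta(a,b)+L)}. \tag{8}$$

Put $U=C_2\sqrt{ML}$. Choose the $\Delta_b$ in lexicographic order, imposing one linear equation for each $l\in[n]$:
$$\ell_{b^{(l)}}(v_b)=0\quad\text{if }b_l=1,\qquad\langle J_l,\Delta_b\rangle=2U\quad\text{if }b_l=0.$$
In the first case $b^{(l)}<b$, so $\ell_{b^{(l)}}$ is already fixed.

Write this system as $\tilde J^\top\Delta_b=w$. By (8) at $\Delta_b=0$, together with (5) and Lemma 3, every $|w_l|\le2U$. Column $l$ of $\tilde J$ is either $J_l$ or $J_l+2\lambda\alpha(2J_l+\Delta_{b^{(l)}})$. The entries of $\tilde J-J$ thus have absolute value at most $6/\sqrt m$. For small $\eta$,
$$\|\tilde Jx\|_1\ge\big(c_0-6\sqrt{n/m}\big)M'\|x\|\ge\tfrac12c_0M\|x\|.$$
Lemma 2(ii) and (6) now give a solution with
$$\|\Delta_b\|_\infty\le\frac{4U\sqrt n}{c_0M}\le\frac{4C_2}{c_0}\sqrt{14\eta}\le1.$$
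This proves (P1).

For (P2) with $b^{(l)}\ne b$, inequality (8) gives $\ell_{b^{(l)}}(v_b)\ge2U-U>0$. If $b^{(l)}=b$, then $\ell_b(v_b)\ge\|v_b\|_1-\sqrt m\ge m-\sqrt m>0$.

For (P3), note that $\langle J_l,\Delta_b\rangle\le2U$ for every $l$. This holds by construction if $b_l=0$, and by (P1) and (8) if $b_l=1$. For $\delta=\delta(a,b)\ge1$, Lemma 3, (6) and (8) then give
$$\ell_a(v_b)\le\sqrt{M(\delta+L)}\,\Big(3C_2-\frac1{8\sqrt{14\eta}}\Big),$$
which is negative for small $\eta$. ∎

#### 5) Lemma 6 (Strongly Convex Interpolation)

*There are numbers $\mu_{b,l}>0$ and a strongly convex $\Phi:\mathbb R^m\to\mathbb R$ with Lipschitz gradient such that*
$$\nabla\Phi(v_b)=-\sum_{l:\,b_l=1}\mu_{b,l}\nabla\ell_{b^{(l)}}\qquad\text{for all }b\in\mathcal S.$$

*Proof.* For $X_b>0$, put $\mu_{b,l}=X_b^{\,n+1-l}$ and $\Lambda_b=\sum_{l:\,b_l=1}\mu_{b,l}\,\ell_{b^{(l)}}$. By (P1), $\Lambda_b(v_b)=0$.

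Let $a<b$ first differ at $f$, so that $a_f=0$ and $b_f=1$. For $l\le f$ we have $b^{(l)}=a^{(l)}$. In $\Lambda_b(v_a)$, the terms with $l<f$ therefore vanish by (P1), and the term with $l=f$ is positive by (P2). Hence $\Lambda_b(v_a)\to+\infty$ as $X_b\to\infty$.

Proceed in lexicographic order. First choose a number $F_b$ exceeding $F_a-\Lambda_a(v_b)$ for all $a<b$. Then choose $X_b$ so large that $F_b-\Lambda_b(v_a)<F_a$ for all $a<b$. At each $v_b$, the function $F_b-\Lambda_b$ is now strictly larger than all the others.

For sufficiently small $\kappa>0$, the function
$$\Phi_0(v)=\max_{b\in\mathcal S}\Big\{F_b-\Lambda_b(v)+\frac\kappa2\|v-v_b\|^2\Big\}$$
therefore agrees with its $b$-th piece near $v_b$. It is the sum of $\frac\kappa2\|v\|^2$ and a Lipschitz convex function.

Let $\Phi$ be the convolution of $\Phi_0$ with a smooth even probability density of sufficiently small support. Then $\Phi$ is strongly convex with Lipschitz gradient. Such a convolution changes a quadratic only by a constant, so $\nabla\Phi(v_b)=-\nabla\Lambda_b$. ∎

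#### 6) Proof of Theorem 3

Take
$$G(x,y)=\tfrac12\|x\|^2+\Phi(y/\alpha),$$
and label the first $2^n-1$ rounds by the words of $\mathcal S$ in order. Suppose all agents have residual $\alpha v_a$ in round $a$. The rows of $\Omega^a$ sum to $d$, so the tangent cut (2) of agent $i$, divided by $\alpha$, is
$$\sum_j\Omega^a_{ij}\,\ell_a(z_j/\alpha)\le0. \tag{9}$$
Every agent adds this cut, because $\ell_a(v_a)>0$ means that its violation exceeds $\varepsilon$.

We show by induction that round $b$ has two properties:

1. The stored cuts have the form (9) with $a<b$. They include all cuts of the rounds $b^{(l)}$ with $b_l=1$.
2. The unique solution is $x_j=0$, $y_j=\alpha v_b$ for all $j$.

Property 1 is trivial for $b=0^n$. Suppose it holds for $b$. If $a<b$, then by (5), either $\delta(a,b)\ge1$ or $a=b^{(l)}$ with $b_l=1$. So (P3) and (P1) show that the proposed solution is feasible.

For each $l$ with $b_l=1$, give every cut of round $b^{(l)}$ the multiplier $\mu_{b,l}/d$. These cuts are tight by (P1). Since all column sums equal $d$, their weighted sum is $\sum_j\Lambda_b(y_j/\alpha)$. Lemma 6 now verifies the Karush–Kuhn–Tucker conditions, and strong convexity gives uniqueness. This proves property 2.

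If $b$ has level $l$, its successor is $b^+=b_1\cdots b_{l-1}\,1\,0^{n-l}$. Property 1 for $b^+$ requires the new cuts of round $b$, and those of the rounds $b^{(j)}$ with $j<l$ and $b_j=1$. None of these is slack at the solution of round $b$. Hence property 1 passes to $b^+$, whichever slack cuts are deleted.

In all $2^n-1$ rounds, every agent has
$$\|z_j\|_1=\alpha\|v_b\|_1\ge\alpha m=\theta\sqrt m.$$
Finally, $2^n-1\ge2^{cm/\ln m}$ for $c=\eta/2$ and all large $m$. ∎
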